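# Learning Nash Equilibria in Zero-Sum Markov Games: Optimal Sample Complexity Under Weak Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players learn a discounted zero-sum Markov game from one trajectory, each seeing only the states and her own actions and payoffs. When some policy pair induces an irreducible and aperiodic chain, Ouhamma and Kamgarpour (2024) reach an $\epsilon$-Nash equilibrium in $\tilde O(\epsilon^{-(24r_b+28)})$ steps, where $r_b$ can grow with the number of states. We give a symmetric, decentralized algorithm that needs
$$\tilde O\big(S(A_1+A_2)H^4(H+D)/\epsilon^2+DSA_1A_2\big)$$
steps. Here $S$ counts states, $A_i$ counts actions, and $H=1/(1-\gamma)$. The only assumption is that the players can jointly return to the initial state in expected time $D$. For each fixed $\gamma\ge1/2$, a lower bound matches this in $S,A_1,A_2,D$ and $\epsilon$, up to logarithms, even for centralized learners. A model-free, single-timescale variant has the same leading term.

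## 1. Introduction

Discounted zero-sum Markov games have stationary Nash equilibria (Shapley, 1953). In payoff-based learning, the players must find one without a model, without resets, and without seeing each other's actions. An algorithm should converge in self-play, and it should be rational, meaning that it learns a best response to a stationary opponent.

**Reachability challenge.** Most finite-time results assume strong reachability: every policy pair reaches every state in bounded expected time. Under assumptions of this kind, known sample complexities include $\tilde O(\epsilon^{-8})$ (Wei et al., 2021; Chen et al., 2024), $\tilde O(\epsilon^{-9-\xi})$ for any $\xi>0$ (Cai et al., 2023), and $\tilde O(\epsilon^{-4})$ (Zhang, 2026). Chen et al. (2023) asked for only one irreducible and aperiodic policy pair, but their bound has a smoothing bias. Under this weak assumption, the `TBRVI` algorithm of Ouhamma and Kamgarpour (2024) needs $\tilde O(\epsilon^{-(24r_b+28)})$ steps. Here $r_b$ is the least power at which the pair's transition matrix is entrywise positive.

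**Exploration challenge.** That bound is exponential in $r_b$. The reason is that `TBRVI` explores by giving each action a small probability, and these probabilities multiply along a path. A single agent avoids this by planning routes, at a cost governed by the diameter (Jaksch et al., 2010). Ouhamma and Kamgarpour leave open whether a diameter bound suffices in games, where a route may need both players. This leads to the following question:

*Can payoff-based players learn an equilibrium in time polynomial in the size and diameter of the game, and what is the optimal polynomial?*

**Contributions.**

- We replace the exponent $24r_b+28$ by $2$, make all other dependences polynomial, and drop irreducibility and aperiodicity (Theorem 3.1).
- We prove a lower bound (Theorem 3.4). For fixed $\gamma\geq 1/2$, the minimax sample complexity is therefore
$$\tilde\Theta\Big(DS\Big(\frac{A_1+A_2}{\epsilon^2}+A_1A_2\Big)\Big).$$
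- We show that the product $A_1A_2$ is a cost of weak reachability. It disappears under strong reachability (Corollary 3.2).

## 2. Preliminaries

**Notations.** The opponent of player $i$ is $-i$. The mean of a function $f$ under a distribution $\mu$ is $\mu f$, and $y_+=\max(y,0)$. The update $z\leftarrow(1-\alpha)z+\alpha y$ is written $z\xleftarrow{\alpha}y$. The symbols $c,C,C_0$ denote universal positive constants.

### 2.1. Setting

The state space $\mathcal S$ has $S$ elements, and player $i$ has at most $A_i$ actions. Put $A=\max(A_1,A_2)$ and $H=1/(1-\gamma)$, where $\gamma\in(0,1)$. These numbers are known.

Given a state and an action pair, a reward $r^1\in[-1,1]$ and a next state are drawn from a fixed unknown law, and $r^2=-r^1$. The mean rewards are $\mathcal R^i$ and the transition kernel is $P$. A player observes the states, her own actions and her own rewards. The players exchange no messages and share no randomness.

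Let $v^i_\pi$ be player $i$'s discounted value under a stationary pair $\pi$. Since $v^1_\pi+v^2_\pi=0$, the Nash gap at $s$ is
$$\mathrm{NG}_s(\pi)=\sum_{i=1,2}\Big(\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\Big)=\sum_{i=1,2}\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}(s).$$
The aim is a small gap on a given nonempty set $\mathcal G\subseteq\mathcal S$. Taking $\mathcal G=\{s_0\}$, the initial state, gives the criterion of Ouhamma and Kamgarpour (2024). Taking $\mathcal G=\mathcal S$ gives an approximate equilibrium from every state.

### 2.2. Limiting assumptions in state-of-the-art

Let $T^\pi_{s\to g}$ be the expected time to reach $g$ from $s$ under $\pi$, with $T^\pi_{g\to g}=0$. Strong reachability bounds the maximum of this time over $\pi$. We bound only the minimum.

**Assumption 2.1 (Recoverability).** There is an integer $D\ge1$ such that $\min_\pi T^\pi_{s\to g}\le D$ for all $s\in\mathcal S$ and $g\in\mathcal G$.

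For $\mathcal G=\mathcal S$, this says that the diameter is at most $D$.

The assumption of Ouhamma and Kamgarpour implies Assumption 2.1. Indeed, let their policy pair have smallest stationary probability $\mu_{\min}$, and let $t_{\rm mix}$ be its $(\mu_{\min}/2)$-mixing time. Every block of $t_{\rm mix}$ steps ends at $g$ with probability at least $\mu_{\min}/2$. So the diameter is at most $2t_{\rm mix}/\mu_{\min}$.

**Example: `TBRVI` can need exponential time.** Take states $0,\dots,n$, with $s_0=0$, $n\ge2$ and $H=n$. Player 2 has no influence, and player 1 has two actions. The first moves from $k<n$ to $k+1$; at $n$ it stays and pays $1$. The second returns to $0$. All other rewards are zero. The diameter is at most $n+1$, and uniform play is irreducible and aperiodic.

Until it sees a reward, `TBRVI` has zero estimates and uniform policies, whatever its parameters. With probability at least $1/2$, this lasts for $2^{n-1}$ steps. The optimal value is $\gamma^nH\ge n/4$, while the uniform policy earns at most $2^{-n-1}H\le n/8$. So the expected gap stays at least $n/16$ for $2^{n-1}$ steps. Our bound is polynomial in $n$ on this game.

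## 3. Algorithm and sample complexity

### 3.1. Algorithm

V-Learning with Navigation (`VLN`) alternates between two modes.

In *learning* mode, each player runs a discounted form of monotone V-learning (Bai et al., 2020; Jin et al., 2021), with the loss estimator of Neu (2015). She keeps upper and lower values $\bar v,\underline v$. Their difference $w=\bar v-\underline v$, the *width*, will bound the Nash gap.

In *navigation* mode, the players travel to a target whose width is still large. Each player privately draws a list of $m$ actions for each state. A position $j$ in these lists, called a *slot*, then stands for a fixed action pair, although neither player knows the other's half of it. A deterministic *navigator* chooses slots from the observed states, so both players choose the same slot. Running a common deterministic learner in order to coordinate goes back to Brafman and Tennenholtz (2003). Separating sample collection from learning follows Tarbouriech et al. (2021a).

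**Algorithm statement.** For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$\ell=\Big\lceil C_0\log\frac{2SADH^2}{\epsilon\delta}\Big\rceil,\qquad m=A_1A_2\ell,$$
$$\alpha_n=\frac{2H+1}{2H+n},\qquad \nu_n=\sqrt{\alpha_n\ell/A},\qquad b_n=12H\sqrt{A\ell\alpha_n}.$$
Ties between states or slots are broken by index. The current state is $s$.

---

**Algorithm 1: `VLN`, as run by either player**

1. At every state, set $n,q,\bar u,\underline u$ to zero, $\bar v=H$, $\underline v=-H$, and $\bar\pi,\pi$ to uniform. For each state $s$, draw independent uniform actions $a_{s,1},\dots,a_{s,m}$.
2. If $w\le\epsilon$ on $\mathcal G$, **stop** and play $\pi$ from now on. Otherwise *request* the first $g\in\mathcal G$ with $w(g)>\epsilon$.
3. **Navigate.** While $s\ne g$, get a slot $j$ from the navigator, play $a_{s,j}$, and report the next state to the navigator.
4. **Learn.** While $w(s)>\epsilon/2$:
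   - Increase $n(s)$ by one and call it $n$. Set $p(a)\propto\exp\big(-\nu_n(1-\alpha_n)q(s,a)/\alpha_n\big)$.
   - Play $a\sim p$ and observe $r,s'$. Put $y=(H-r-\gamma\bar v(s'))/(2H)$.
   - Update
   $$q(s,\cdot)\xleftarrow{\alpha_n}\frac{y\,\mathbb 1_{\{\cdot=a\}}}{p(a)+\nu_n},\qquad \bar\pi(s)\xleftarrow{\alpha_n}p,$$
   $$\bar u(s)\xleftarrow{\alpha_n}r+\gamma\bar v(s'),\qquad \underline u(s)\xleftarrow{\alpha_n}r+\gamma\underline v(s').$$
   - If $\bar u(s)+b_n<\bar v(s)$, set $\bar v(s)=\bar u(s)+b_n$.
   - If $\underline u(s)-b_n>\underline v(s)$, set $\underline v(s)=\underline u(s)-b_n$ and $\pi(s)=\bar\pi(s)$.
   - Continue from $s'$.
5. Return to line 2.

---

Because $r^2=-r^1$, induction gives
$$\underline u^i=-\bar u^{-i},\qquad \underline v^i=-\bar v^{-i},\qquad |\bar v^i|\le H. \tag{1}$$
Both players therefore compute the same width $w=\bar v^1+\bar v^2$, and they change modes at the same times. Also $y\in[0,1]$.

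A pair $x=(s,j)$ is called a *row*. There are $M=Sm$ rows, and $P_x$ denotes the transition law of row $x$. We use two navigators.

**Navigator I (incremental).** This is Q-learning with unit costs, which Koenig and Simmons (1993) analyzed for deterministic transitions. For each target $g$, keep a table $Q_g$, initially zero, and put $V_g(s)=\min_jQ_g(s,j)$. Choose a minimizing slot and update
$$Q_g(s,j)\xleftarrow{\beta}1+V_g(s'),\qquad \beta=1/(64D\ell).$$
With this navigator, `VLN` is model-free and single-timescale. At every step before stopping, the policy in use and its values are updated together, with one stepsize.

**Navigator II (validated).** Put $R=4D$ and $\Lambda=80\ell^2$. Each row $x$ has a size $n_x$, initially zero, a *batch* of $2n_x$ next states, and a *buffer*. The first half of the batch is for training and has empirical law $\hat P_x$. The second half is for validation and has empirical law $\check P_x$.

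For the current target $g$, define a map on $\{0,\dots,R\}^{\mathcal S}$ by $\mathcal BV(g)=0$ and
$$\mathcal BV(s)=\operatorname{clip}_{[0,R]}\Big\lceil\min_j\Big(1+\hat P_{s,j}V-\frac{R\Lambda}{n_{s,j}}\Big)\Big\rceil\qquad(s\ne g). \tag{2}$$
A row of size zero contributes $-\infty$ to the minimum. The map is monotone, so iterating it from zero gives its least fixed point in at most $SR$ sweeps. One navigation step proceeds as follows.

1. Compute the least fixed point $V$. Put $z_s(s')=(V(s')-V(s))/R$.
2. Check whether some row $x=(s,j)$, at any state, has $n_x\ge1$ and
$$\check P_x(z_s-z_s^2/4)>\hat P_xz_s+\Lambda/n_x. \tag{3}$$
If so, *reject* the first such row: erase its batch and buffer, set $n_x=0$, and return to item 1.
3. At the current state, choose a slot attaining the minimum in (2). Add the next state to that row's buffer. If the buffer now has $2n'$ entries, where $n'=\max(1,2n_x)$, *promote* the row: replace its batch by the buffer, set $n_x=n'$, and empty the buffer.

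Both navigators keep their data between requests.

### 3.2. Theoretical statement

**Theorem 3.1 (Nash gap bound).** *Suppose Assumption 2.1 holds and both players run `VLN`, starting from any state. With probability at least $1-\delta$, they stop within $N$ steps, and the stationary pair they play from then on satisfies $\max_{g\in\mathcal G}\mathrm{NG}_g(\pi)\le\epsilon$. Here*
$$N=C\Big(\frac{SAH^4(H+D)}{\epsilon^2}\,\ell+|\mathcal G|D^2SA_1A_2\,\ell^2\Big)\quad\text{with Navigator I},$$
$$N=C\Big(\frac{SAH^4(H+D)}{\epsilon^2}\,\ell^3+DSA_1A_2\,\ell^4\Big)\quad\text{with Navigator II}.$$

The first term pays for learning the equilibrium and for the return trips. The second pays for discovering the routes, and depends on $\epsilon$ only through $\ell$.

**Corollary 3.2 (Sample complexity).**

1. *The same bounds, up to logarithms, give $\mathbb E[\max_{g\in\mathcal G}\mathrm{NG}_g(\pi)]\le\epsilon$. In particular, $\tilde O(\epsilon^{-2})$ steps suffice under the assumption of Ouhamma and Kamgarpour (2024).*
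2. *With restarts, the same bounds hold up to logarithms when $D$ is unknown.*
3. *If $T^\pi_{s\to g}\le D$ for every stationary pair $\pi$ and all $s\in\mathcal S$, $g\in\mathcal G$, then $\tilde O(SAH^4(H+D)/\epsilon^2)$ steps suffice.*

**Corollary 3.3 (Rationality).** *Let the opponent play a stationary policy $\pi^{-i}$ such that $\min_{\tilde\pi^i}T^{(\tilde\pi^i,\pi^{-i})}_{s\to g}\le D$ for all $s\in\mathcal S$ and $g\in\mathcal G$. With probability at least $1-\delta$, a player running `VLN` stops within $N$ steps with an $\epsilon$-best response at every state of $\mathcal G$.*

Under Assumption 2.1, every fully mixed opponent satisfies this condition for some finite $D$. Some condition on the opponent is necessary for any algorithm (Remark E.1).

**Theorem 3.4 (Lower bound).** *Let $S\ge6$, $A_1,A_2\ge2$, $\gamma\ge1/2$, $D\ge64\log_2S$ and $0<\epsilon\le c\min(H,D)$. Consider any algorithm, even one that controls both players, which starts at $s_0$ and outputs a stationary pair $\pi$ after*
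$$N\le c\,DS\Big(\frac{A\min(H,D)^2}{\epsilon^2}+A_1A_2\Big)$$
*steps. Then $\mathbb E[\mathrm{NG}_{s_0}(\pi)]>\epsilon$ on some game with at most $S$ states, deterministic rewards and diameter at most $D$, in which uniform play is irreducible and aperiodic.*

For fixed $\gamma$, Navigator II is thus optimal up to logarithms throughout this range. For $\mathcal G=\{s_0\}$, the single-timescale version is also optimal once $\epsilon^{-2}\ge D\min(A_1,A_2)$.

**Comparison with state-of-the-art.** Theorem 3.2 and Corollary 3.3 of Ouhamma and Kamgarpour (2024) bound the gap of the final policy of a run tuned to $\epsilon$. Theorem 3.1 has the same form, with a weaker assumption, the optimal exponent and a high-probability guarantee.

Our exponent is also smaller than those quoted in Section 1 for strong reachability. However, Cai et al. (2023) and Zhang (2026) control the policy played in every round, which we do not. Our final policy is a saved weighted average, and play before stopping need not be near equilibrium.

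V-learning (Jin et al., 2021) already has the rate $(A_1+A_2)/\epsilon^2$ in finite-horizon games, where resets are free. Single-agent bounds for reaching targets, such as those of Tarbouriech et al. (2021a,b), have an additive term quadratic in $S$. That is too large to match Theorem 3.4, so we prove the navigation bound that we need.

## 4. Proof sketch

The proof shows that the width bounds the gap, and then counts the two kinds of steps. Full proofs are in Appendices B and C. Put
$$K=\lceil3\cdot10^4\,SAH^4\ell/\epsilon^2\rceil.$$

### 4.1. Learning

**Lemma 4.1 (Counting).** *On every trajectory, `VLN` makes at most $K$ requests and at most $2HK$ learning steps.*

**Lemma 4.2 (Certificate).** *With probability at least $1-\delta/6$, we have $\mathrm{NG}_s(\pi)\le w(s)$ at all states and all times.*

Neither lemma needs any reachability. The first holds because the width falls by $\epsilon/2$ between the start and end of each pass through line 4, and the total available fall is bounded. The second holds because $\bar v^i$ is a supersolution of the best-response equation against the opponent's saved policy.

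### 4.2. Navigation

**Lemma 4.3 (Travel time).** *Condition on private lists in which every action pair occurs as a slot at every state. With probability at least $1-2\delta/3$, the first $K$ requests take in total fewer than*
$$N_{\rm I}=6DK+512|\mathcal G|D^2M\ell+1\qquad\text{or}\qquad N_{\rm II}=10^5D\ell^2(K+M\ell)$$
*navigation steps, with Navigator I or II respectively.*

For Navigator II, the difficulty is that $V$ is computed from the same data used to evaluate it. We combine three earlier ideas.

- The leave-one-out argument of Agarwal et al. (2020) makes a single rejection unlikely.
- Erasing rejected data makes these probabilities multiply, as in the resampling argument of Moser and Tardos (2010).
- A union bound over update histories, like the profiles of Zhang et al. (2024), handles the adaptive order of the updates.

Rows that pass validation then give a drift toward the target.

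## 5. Conclusion

The ability to return jointly to the initial state is enough for payoff-based players to learn an equilibrium in fully polynomial time. For a fixed discount factor, decentralization costs only logarithmic factors in the worst case.

The dependence on the horizon is not settled here. When $D\ge H$, the leading terms of our upper and lower bounds differ by a factor $H^2$. The single-timescale version also has an extra factor $|\mathcal G|D$ in its lower-order term.

## A. Notations

| Symbol | Meaning |
|---|---|
| $\alpha_n^k$ | $\alpha_k\prod_{j=k+1}^n(1-\alpha_j)$, the weight of visit $k$ after $n$ visits |
| $\mathcal T^i(v)(s)$ | the matrix with entries $\mathcal R^i(s,a^i,a^{-i})+\gamma P(\cdot\mid s,a^1,a^2)v$ |
| $h_g(s)$ | $\min_\pi T^\pi_{s\to g}$ |
| $f_g$ | $4h_g-h_g^2/D$ |
| $\varphi_k(z)$ | $z-kz^2/8$ |
| $\delta'$ | $\delta/6$ |

The constant $C_0$ is chosen so that
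$$\delta'e^{\ell}\ge\max\{N_{\rm I},\,N_{\rm II},\,4SHK(A+1)\}. \tag{4}$$
A universal choice exists, because the right side is at most a constant times fixed powers of $\ell$ and $2SADH^2/(\epsilon\delta)$.

## B. Supporting lemmas

### B.1. Weighted bandits

The stepsizes, and estimates of the following kind, come from Jin et al. (2018).

**Lemma B.1.** *The weights $\alpha_n^k$, $k\le n$, sum to one and increase with $k$. Moreover,*
$$\sum_{k\le n}\alpha_n^k\alpha_k\le2\alpha_n,\qquad\sum_{n\ge k}\alpha_n^k\le1+\frac1{2H}.$$

*Proof.* The weights sum to one because $\alpha_1=1$. They increase because $\alpha_n^{k+1}/\alpha_n^k=(2H+k)/k$.

The first inequality follows by induction from $2(1-\alpha_n)\alpha_{n-1}+\alpha_n^2\le2\alpha_n$. This is equivalent to $\alpha_n\le4H/(2H+n-1)$, which holds.

For the second, sum the identity $2H\alpha_n^k=(2H+n)\alpha_n^k-(2H+n+1)\alpha_{n+1}^k$ over $n\ge k$. ∎

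Fix a player and a state, and index the learning visits to that state by $k$. Let $p_k$ and $y_k$ be the distribution and loss in line 4. Let $\hat y_k$ be the vector averaged into $q$. Let $\bar y_k(a)$ be the conditional mean of $y_k$, given the past of both players, if the player chooses $a$.

**Lemma B.2.** *Fix $n$. Outside an event of probability $(A+1)e^{-\ell}$, if the $n$-th visit occurs, then for every action $a$,*
$$\sum_{k\le n}\alpha_n^k\big(y_k-\bar y_k(a)\big)\le6\sqrt{A\ell\alpha_n}.$$

*Proof.* Write $\omega_k=\alpha_n^k$ and $\eta_k=\nu_k/\omega_k$. The sequence $\eta_k$ is nonincreasing, and $p_k\propto\exp(-\eta_k\sum_{j<k}\omega_j\hat y_j)$. The exponential-weights inequality for nonnegative losses (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1) gives
$$\sum_k\omega_k\big(\langle p_k,\hat y_k\rangle-\hat y_k(a)\big)\le\frac{\log A}{\eta_n}+\frac12\sum_k\eta_k\omega_k^2\langle p_k,\hat y_k^2\rangle.$$
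We have $\langle p_k,\hat y_k\rangle=y_k-\nu_k\|\hat y_k\|_1$ and $\langle p_k,\hat y_k^2\rangle\le\|\hat y_k\|_1$. Hence
$$\sum_k\omega_k\big(y_k-\hat y_k(a)\big)\le\frac{\ell\alpha_n}{\nu_n}+\frac32\sum_k\omega_k\nu_k\|\hat y_k\|_1. \tag{5}$$

Next we use Neu's concentration argument. For $0\le\theta\le\nu$ and $y\in[0,1]$, the inequality $\log(1+u)\ge u/(1+u)$ gives $e^{\theta y/(p+\nu)}\le1+\theta y/p$. So for deterministic vectors $\theta_k$ with entries in $[0,\nu_k]$, the process $\exp\sum_k\langle\theta_k,\hat y_k-\bar y_k\rangle$ is a supermartingale. Its exponent exceeds $\ell$ with probability at most $e^{-\ell}$.

Apply this once for each action $a$, with $\theta_k=(\omega_k\nu_n/\alpha_n)\mathbb 1_{\{\cdot=a\}}$. Apply it once more with all entries equal to $\omega_k\nu_k/\alpha_n$. These choices are allowed because $\omega_k\le\alpha_n$ and $\nu_n\le\nu_k$. We obtain
$$\sum_k\omega_k\big(\hat y_k(a)-\bar y_k(a)\big)\le\frac{\ell\alpha_n}{\nu_n},\qquad\sum_k\omega_k\nu_k\|\hat y_k\|_1\le A\sum_k\omega_k\nu_k+\ell\alpha_n.$$

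Jensen's inequality and Lemma B.1 give $\sum_k\omega_k\nu_k\le\sqrt2\,\nu_n$. Put $\rho=\sqrt{A\ell\alpha_n}=A\nu_n=\ell\alpha_n/\nu_n$. By (5), the sum in the lemma is at most $2\rho+\frac32(\sqrt2\rho+\rho^2)$. This is at most $6\rho$ when $\rho\le1$. When $\rho>1$, the claim is trivial. ∎

### B.2. Markov chain tools

Standard shortest-path theory (Bertsekas and Tsitsiklis, 1991) gives two facts. First, the minimal expected hitting time of $g$ over all joint strategies is attained by a deterministic stationary pair. Second, when this time is finite from every state,
$$h_g(s)=1+\min_{a^1,a^2}P(\cdot\mid s,a^1,a^2)h_g\qquad(s\ne g).$$
So, for lists as in Lemma 4.3, each $s\ne g$ has a row $x_g(s)$ with
$$P_{x_g(s)}h_g=h_g(s)-1. \tag{6}$$

**Lemma B.3 (Drift).** *We have $0\le f_g\le3D$, with $f_g(g)=0$ and $f_g\ge3$ elsewhere. For $s\ne g$ and $s'\sim P_{x_g(s)}$, put $Y=f_g(s')-f_g(s)+2$. Then $\mathbb Ee^{\theta Y}\le1$ for $0\le\theta\le1/(16D)$.*

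*Proof.* The bounds on $f_g$ follow from $1\le h_g\le D$ away from $g$. Put $U=h_g(s')-h_g(s)$ and
$$Z=f_g(s')-f_g(s)=(4-2h_g(s)/D)U-U^2/D.$$
Since $\mathbb EU=-1$ and $|Z|\le4|U|$, we get $\mathbb EZ\le-2-\mathbb EZ^2/(16D)$. Also $|\theta Z|\le1$, and $e^u\le1+u+u^2$ on $[-1,1]$. Therefore $\log\mathbb Ee^{\theta Z}\le\theta\mathbb EZ+\theta^2\mathbb EZ^2\le-2\theta$. ∎

**Lemma B.4.** *For a random variable $z\in[-1,1]$ and $k\in\{0,2\}$,*
$$\log\mathbb Ee^{\varphi_k(z)/16}\le\tfrac1{16}\mathbb E\varphi_{k-1}(z),\qquad\log\mathbb Ee^{-\varphi_k(z)/16}\le-\tfrac1{16}\mathbb E\varphi_{k+1}(z).$$

*Proof.* Use $e^u\le1+u+u^2$ and $\varphi_k(z)^2\le2z^2$. ∎

**Lemma B.5 (Leave one out).** *Let $V$ be the least fixed point of $\mathcal B$. For $u\in\{0,\dots,R\}$, let $V^{s,u}$ be the least fixed point of the map obtained by replacing coordinate $s$ of $\mathcal B$ by the constant $u$. Then $V^{s,u}$ does not depend on the batches at $s$, and $V=V^{s,V(s)}$.*

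*Proof.* The first claim is immediate. Take $u=V(s)$. Then $V$ is a fixed point of the modified map, so $V^{s,u}\le V$. By monotonicity, $\mathcal BV^{s,u}(s)\le\mathcal BV(s)=u$, and hence $\mathcal BV^{s,u}\le V^{s,u}$. The iterates of $\mathcal B$ from zero therefore stay below $V^{s,u}$. This gives $V\le V^{s,u}$. ∎

## C. Sample complexity analysis

### C.1. Proof of Lemma 4.1

Consider the first $T$ learning steps. Step $t$ goes from $s_t$ to $s'_t$, and $w_t$ is the width before its update. Call one pass through line 4 an *excursion*, and let $K'$ be the number of excursions that these steps meet.

We clip the widths, in the spirit of Simchowitz and Jamieson (2019). Put
$$e_t=(w_t-\epsilon/4)_+,\qquad X=\sum_{t\le T}e_t(s_t),\qquad X'=\sum_{t\le T}e_t(s'_t).$$
The functions $e_t$ take values in $[0,2H]$ and are nonincreasing in $t$.

**Bounding $X$ by $X'$.** Suppose $s_t$ had $n\ge1$ earlier learning visits $t_1,\dots,t_n$. We have $\bar v^i(s_t)\le\bar u^i(s_t)+b_n$, and the rewards cancel in $\bar u^1+\bar u^2$. Thus
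$$w_t(s_t)\le\gamma\sum_k\alpha_n^kw_{t_k}(s'_{t_k})+2b_n,$$
and so
$$e_t(s_t)\le\gamma\sum_k\alpha_n^ke_{t_k}(s'_{t_k})+\Big(2b_n-\frac\epsilon{4H}\Big)_+.$$
Since $\alpha_n\le3H/n$, we have $b_n\le b/\sqrt n$ with $b^2=432H^3A\ell$. Comparison with an integral gives $\sum_n(2b_n-\epsilon/(4H))_+\le16Hb^2/\epsilon$. First visits contribute at most $2HS$. Lemma B.1 and $\gamma(1+\frac1{2H})\le1-\frac1{2H}$ now yield
$$X\le\Big(1-\frac1{2H}\Big)X'+2HS+\frac{16SHb^2}\epsilon. \tag{7}$$

**Bounding $X'$ by $X$.** By monotonicity, $\sum_t\big(e_t(s'_t)-e_{t+1}(s'_t)\big)\le2HS$.

Within an excursion, $\sum_t\big(e_{t+1}(s'_t)-e_t(s_t)\big)$ telescopes. An excursion starts with clipped width above $3\epsilon/4$ and ends with clipped width at most $\epsilon/4$. So a complete excursion contributes at most $-\epsilon/2$. The last one, if incomplete, contributes at most $2H-\epsilon/2$. Hence
$$X'\le X-K'\epsilon/2+4HS. \tag{8}$$

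**Conclusion.** Every learning step has $e_t(s_t)>\epsilon/4$, so $X\ge T\epsilon/4$. Combining (7) and (8), and using $1-\frac1{2H}\ge\frac12$ and $\epsilon\le H$, gives
$$K'+\frac T{2H}\le\frac{24HS}\epsilon+\frac{64SHb^2}{\epsilon^2}\le27672\,\frac{SAH^4\ell}{\epsilon^2}\le K-1.$$
Each completed request starts a nonempty excursion, so there are at most $K$ requests. ∎

### C.2. Proof of Lemma 4.2

By Lemma 4.1, no visit count exceeds $2HK$. By (4), with probability at least $1-\delta'$, Lemma B.2 holds for both players, all states and all visit counts.

Let $\bar v^i_k$ be the upper value function before the $k$-th learning visit to $s$. Let $\bar u^i_n(s)$ and $\bar\pi^i_n(s)$ be the averages after the $n$-th visit. The players sample independently, so
$$\bar y_k(a)=\frac{H-[\mathcal T^i(\bar v^i_k)(s)p_k^{-i}](a)}{2H}.$$
Lemma B.2 therefore reads
$$\sum_{k\le n}\alpha_n^k[\mathcal T^i(\bar v^i_k)(s)p_k^{-i}](a)\le\bar u^i_n(s)+b_n\qquad\text{for all }a. \tag{9}$$

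Fix a time, with current value $\bar v^i$. Suppose $\bar v^i(s)$ was last lowered at visit $n$. Then it equals the right side of (9). By (1), the opponent last saved her policy at $s$ during that same visit, so
$$\pi^{-i}(s)=\bar\pi_n^{-i}(s)=\sum_k\alpha_n^kp_k^{-i}.$$
Upper values never increase, so $\bar v^i\le\bar v^i_k$. Hence
$$\max_a[\mathcal T^i(\bar v^i)(s)\pi^{-i}(s)](a)\le\bar v^i(s).$$
If $\bar v^i(s)$ was never lowered, this also holds, since the left side is at most $1+\gamma H=H$.

The left side is the best-response Bellman operator applied to $\bar v^i$. Iterating this monotone contraction gives $\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}\le\bar v^i$. Summing over $i$ proves the lemma. ∎

### C.3. Proof of Lemma 4.3 for Navigator I

Follow the navigator until it has made $N_{\rm I}$ steps or completed $K$ requests, or until the algorithm stops. Let $N'$ be its number of steps. We must show $N'<N_{\rm I}$.

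**Optimism.** Fix $g$, $s\ne g$ and $n\le N_{\rm I}$. Let $Y_k$ be the variable of Lemma B.3 at the $k$-th update of $Q_g(x_g(s))$, and put $\beta_k=\beta(1-\beta)^{n-k}$. Apply Lemma B.3 conditionally, with $\theta=4\ell\beta_k\le1/(16D)$. The probability that the $n$-th update occurs and $\sum_{k\le n}\beta_kY_k>1$ is then at most $e^{-4\ell}$. By (4), the union of these events has probability at most $S^2N_{\rm I}e^{-4\ell}\le\delta'$.

Outside this union, $V_g\le f_g$ at all times. Indeed, if this held before the $n$-th update of $Q_g(x_g(s))$, then after that update
$$Q_g(x_g(s))\le\sum_k\beta_k\big(f_g(s)-1+Y_k\big)\le f_g(s).$$
Thus $0\le V_g\le3D$, and every table entry is at most $3D+1\le4D$.

**Time.** A step from $s$ to $s'$ changes the sum of all entries by $\beta(1+V_g(s')-V_g(s))$. The update raises $V_g(s')$ by at most $\beta$, since it can affect that value only if $s'=s$. By telescoping, a request with $\tau$ steps, complete or not, changes the sum by at least $\beta((1-\beta)\tau-3D)$. Hence
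$$\beta(N'/2-3DK)\le4D|\mathcal G|M,$$
which gives $N'\le N_{\rm I}-1$. ∎

### C.4. Proof of Lemma 4.3 for Navigator II

Write $N=N_{\rm II}$. Follow the navigator as above, and let $N'\le N$ be its number of steps. Its *record* is the sequence of its events: requests, promotions and rejections, each labeled by its target or row. Let $E$ be the length of the record and $J$ the number of rejections.

There are at most $3M$ event symbols, and $3Me^{-\ell}\le\delta'/2$ by (4). So
$$\sum_{E\ge1}(3M)^Ee^{-\ell E}\le\delta'. \tag{10}$$

We generate the navigation transitions in advance. For each row $x$ and each $k\ge0$, draw an independent column $(x,k)$ of i.i.d. samples from $P_x$. After $k$ promotions and rejections of $x$, its transitions are read in order from column $(x,k)$. Each entry is read at most once, and the choice of entry depends only on the past. The process therefore has the correct law.

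Each promotion takes at least two steps, and each rejection follows a promotion. So only columns with $k\le N$ are used.

A fixed possible record $\sigma$ determines, after each event, the target and the positions of all entries in the current batches. Different batches lie in different columns. Let $V^\sigma_k$ be the least fixed point computed from these entries after event $k$. It is defined whether or not $\sigma$ is the actual record, and it depends only on training entries.

**Step 1: optimism.** Consider the first $n$ entries of a column of row $x_g(s)$. By Lemma B.3, their variables $Y$ sum to more than $R\Lambda$ with probability at most $e^{-\Lambda/4}=e^{-20\ell^2}$. A union bound over $g$, $s$, the column and $n\le N$ costs at most $\delta'$, by (4).

Outside this event, every batch of row $x=x_g(s)$ satisfies
$$1+\hat P_x\lceil f_g\rceil-R\Lambda/n_x\le2+\hat P_xf_g-R\Lambda/n_x\le f_g(s).$$
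Hence $\mathcal B\lceil f_g\rceil\le\lceil f_g\rceil$, and so $V\le\lceil f_g\rceil\le3D<R$ throughout. The upper clipping in (2) is thus inactive. Every chosen row $x=(s,j)$ with $n_x\ge1$ therefore satisfies
$$\hat P_xz_s\le-1/R+\Lambda/n_x. \tag{11}$$

**Step 2: few rejections.** For a fixed function $V$ and an independent batch of size $n$, Lemma B.4 gives
$$\mathbb E\exp\Big(\frac n{16}\big(\check P_x\varphi_2(z_s)-\hat P_x\varphi_0(z_s)\big)\Big)\le1.$$
So (3) has probability at most $e^{-\Lambda/16}=e^{-5\ell^2}$.

Fix $\sigma$, with rejections at positions $k_1<\dots<k_J$. Let $B_j$ be the batch erased at position $k_j$, and let $s$ be its state. Let $F_j$ be the event that $B_j$ satisfies (3) for at least one of the $R+1$ functions $V^{s,u}$ computed after event $k_j-1$ of $\sigma$.

By Lemma B.5, if $\sigma$ is the actual record, then every $F_j$ occurs. Also, conditionally on all columns other than that of $B_j$, the event $F_j$ has probability at most $(R+1)e^{-5\ell^2}\le e^{-4\ell^2}$.

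The events $F_{j+1},\dots,F_J$ do not depend on the column of $B_j$, because that batch has been erased. Integrate out the columns of $B_1,\dots,B_J$, in this order. Each integration contributes a factor at most $e^{-4\ell^2}$, so
$$\mathbb P(\text{the record is }\sigma)\le e^{-4\ell^2J}.$$
By (10), the actual record has $J\le E/(4\ell)$ with probability at least $1-\delta'$.

Promoting a row $k$ times without rejecting it takes at least $2^k$ steps, so $k\le\log_2N\le2\ell-1$. Consequently
$$E\le K+J+(M+J)(2\ell-1)\le K+2\ell M+E/2,$$
and
$$E\le2K+4\ell M. \tag{12}$$

**Step 3: validation is accurate in total.** Fix $\sigma$ of length $E$. For each of its batches $B$, with row $x=(s,j)$, size $n$ and validation law $\check P_B$, define
$$\xi_B=\max_{k\le E}\ \frac n{16}\Big(P_x\varphi_3(z_s^k)-\check P_B\varphi_2(z_s^k)\Big)_+,$$
where $z_s^k$ is formed from $V^\sigma_k$.

Given the training entries, the variables $\xi_B$ are independent, and Lemma B.4 gives $\mathbb Ee^{\xi_B}\le1+E$. There are at most $E$ batches. By Markov's inequality,
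$$\mathbb P\Big(\sum_B\xi_B>E\log(1+E)+\ell E\Big)\le e^{-\ell E}.$$
Take a union bound using (10), and note that (12) implies $1+E\le e^\ell$. Outside a further event of probability $\delta'$, the actual record satisfies
$$\sum_B\xi_B\le2\ell E. \tag{13}$$

**Step 4: drift.** Consider a step that uses row $x=(s,j)$, with a batch $B$ of size $n\ge1$. The row was not rejected, so (11) gives
$$P_x\varphi_3(z_s)\le-\frac1R+\frac{2\Lambda+16\xi_B}n.$$
Define $\Psi=1+V/R-\frac38(V/R)^2$, which takes values in $[1,2]$. Put $\lambda=1-3V(s)/(4R)\in[\frac14,1]$. Then
$$\Psi(s')-\Psi(s)=\lambda z_s(s')-\tfrac38z_s(s')^2\le\lambda\varphi_3(z_s(s')).$$
Since $\lambda/\Psi(s)\in[\frac18,1]$, it follows that
$$\log\frac{P_x\Psi}{\Psi(s)}\le-\frac1{8R}+\frac{2\Lambda+16\xi_B}n. \tag{14}$$
A batch of size $n$ is used for at most $4n$ steps.

For a row of size zero, the left side of (14) is at most $\log2\le1-1/(8R)$. There are at most $2(M+E)$ such steps.

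Now index the navigation steps by $t$. The product $\prod_t\Psi_t(s'_t)/P_{x_t}\Psi_t$ is a nonnegative martingale of mean one for the natural filtration of play. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-\delta'$.

Between two events, the steps are consecutive and $\Psi$ is fixed. Telescoping gives $\sum_t\log\big(\Psi_t(s_t)/\Psi_t(s'_t)\big)\le E\log2$. Therefore
$$\sum_t\log\frac{\Psi_t(s_t)}{P_{x_t}\Psi_t}\le\ell+E.$$
Combining this with (14), then with (13) and (12), gives
$$\frac{N'}{8R}\le\ell+E+2(M+E)+8\Lambda E+64\sum_B\xi_B\le773\,\ell^2(2K+4\ell M).$$
Since $R=4D$, we get $N'\le98944\,D\ell^2(K+M\ell)<N$. The four excluded events have total probability at most $4\delta'=2\delta/3$. ∎

### C.5. Proof of Theorem 3.1

A given action pair is missing from the slots of a given state with probability at most $(1-\frac1{A_1A_2})^m\le e^{-\ell}$. By (4), the hypothesis of Lemma 4.3 fails with probability at most $\delta'$.

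So, with probability at least $1-\delta$, the conclusions of Lemmas 4.1–4.3 all hold. The players then stop within $2HK+N_{\rm I}$ or $2HK+N_{\rm II}$ steps. At that time, $\mathrm{NG}_g(\pi)\le w(g)\le\epsilon$ on $\mathcal G$. Substituting $K$ and $M=SA_1A_2\ell$ gives the stated bounds. ∎

## D. Proof of corollaries

### D.1. Proof of Corollary 3.2

1. The gap never exceeds $2H$. Apply Theorem 3.1 with accuracy $\epsilon/2$ and $\delta=\epsilon/(4H)$, and take the saved pair at time $N$. Section 2.2 shows that the earlier assumption implies Assumption 2.1.

2. In run $k=1,2,\dots$, use the guess $2^{k-1}$ for $D$ and the confidence parameter $\delta/(2k^2)$. Abort a run when it exceeds its time bound. Lemma 4.2 holds whatever the guess, so any run that stops is correct outside its failure event. The first run whose guess is at least $D$ stops outside its failure event. The failure probabilities sum to less than $\delta$. There are $O(\log 2D)$ runs, each with a guess below $2D$.

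3. Use Navigator II with $m=1$. The slots define one deterministic stationary pair. Let $h_g$ be its hitting times, which are at most $D$ and satisfy (6). The proof of Lemma 4.3 uses nothing else about the lists, so it applies with $M=S$. ∎

### D.2. Proof of Corollary 3.3

Absorb the opponent's random action into the law of the reward and next state. This gives a game of Section 2.1 in which the opponent has one action, and Assumption 2.1 holds in it. A player with one action may be regarded as running `VLN` with the same parameters. She cannot gain by deviating, so the Nash gap equals player $i$'s best-response gap. Theorem 3.1 applies. ∎

## E. Lower bound

We prove Theorem 3.4 using two families of games, one for each term. The use of a tree and slow states follows Jaksch et al. (2010). By symmetry, assume $A_1=A$.

**Common structure.** Let $d=D/64$. Let $n$ be the largest power of two with $2n+2\le S$, so that $n\ge S/6$ and $\log_2n\le d$. The states are $s_0$, two *waiting states* $\oplus$ and $\ominus$, and a complete binary tree with $n$ leaves.

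Player 1 earns $1$ at $\oplus$, $-1$ at $\ominus$, and zero elsewhere. A waiting state moves to the root with probability $1/d$ and otherwise stays put. At an inner node, player 1's first action goes left and her other actions go right.

Let $v_*$ be the value of the game to player 1. The Bellman equations at the waiting states give
$$\Gamma:=v_*(\oplus)-v_*(\ominus)=\frac2{1-\gamma+\gamma/d}\ge\min(H,d).$$
Put $\Delta=8\epsilon/(\gamma^2\Gamma)$. For small enough $c$, we have $\Delta\le1/64$.

**Family 1.** From $s_0$, the game moves to a uniformly random leaf. Each leaf $k$ has a hidden action $\theta_k$. When player 1 plays $a$ there, the next state is $s_0$, $\oplus$ or $\ominus$, with probabilities
$$\tfrac12,\qquad\tfrac14+\Delta\mathbb 1_{\{a=\theta_k\}},\qquad\tfrac14-\Delta\mathbb 1_{\{a=\theta_k\}}.$$

**Family 2.** At $s_0$, a hidden action $\theta\in\{1,2\}$ of player 1 leads to $\oplus$ with probability $3/4$. Her other actions lead there with probability $1/4$. Otherwise the game moves to $\ominus$. At the leaves, every action pair leads to $\ominus$, except for one hidden triple (leaf, $a^1$, $a^2$), which leads to $s_0$.

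**Diameter.** In both families, the root can be reached from any state in expected time at most $d+\log_2n+4$. From the root, any prescribed state can be hit within $\log_2n+2$ steps with probability at least $1/8$. Repeating such attempts shows that the diameter is at most $8(3d+6)\le D$, since $d>2$. Uniform play is therefore irreducible. It is aperiodic because the waiting states have self-loops.

**Reduction to identification.** Let $v_{\pi^1}=\min_{\tilde\pi^2}v^1_{\pi^1,\tilde\pi^2}$. Then $v_{\pi^1}\le v_*$ everywhere, and $\mathrm{NG}_{s_0}(\pi)\ge v_*(s_0)-v_{\pi^1}(s_0)$. Expanding the Bellman equations for two steps in Family 1 gives
$$\mathrm{NG}_{s_0}(\pi)\ge\gamma^2\Gamma\Delta\cdot\frac1n\sum_k\big(1-\pi^1(\theta_k\mid k)\big). \tag{15}$$
Expanding them for one step in Family 2 gives
$$\mathrm{NG}_{s_0}(\pi)\ge\frac{\gamma\Gamma}2\big(1-\pi^1(\theta\mid s_0)\big). \tag{16}$$
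Draw all hidden parameters independently and uniformly. In any of these games, the expected number of exits from waiting states in $N$ steps is at most $N/d$.

**The first term.** In Family 1, let $N_k$ count the plays at leaf $k$. Each leaf play enters a waiting state with probability $1/2$, and entries exceed exits by at most one. So $\sum_k\mathbb EN_k\le2+2N/d$.

Put $\tau=A/(256\Delta^2)\ge32$. Fix $k$, and modify the algorithm to halt with an arbitrary output just before $N_k$ would exceed $\tau$. Let $\mathbb P_a$ be the law of the modified run given $\theta_k=a$. Let $\mathbb P_0$ be its law when leaf $k$ has no favored action. The other hidden actions are included in the sample space.

Each play of $a$ at $k$ contributes $-\frac14\log(1-16\Delta^2)\le8\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. By the chain rule, $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le8\Delta^2\tau$. Pinsker's and Jensen's inequalities give
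$$\frac1A\sum_a\mathbb E_a\pi^1(a\mid k)\le\frac1A+\sqrt{\frac{4\Delta^2\tau}A}\le\frac58.$$
For the original algorithm, Markov's inequality then gives $\mathbb E\pi^1(\theta_k\mid k)\le5/8+\mathbb EN_k/\tau$.

If $N\le dn\tau/32$, the average of this bound over $k$ is at most $3/4$. By (15), the expected gap is at least $\gamma^2\Gamma\Delta/4=2\epsilon$. The threshold $dn\tau/32$ is at least a universal constant times $DSA\min(H,D)^2/\epsilon^2$.

**The second term.** In Family 2, couple the run with a run on the game in which the hidden triple also leads to $\ominus$. The two runs agree until that triple is played.

The second run is independent of the triple and has at most $N/d$ leaf plays in expectation. If $N\le dnA_1A_2/8$, it therefore plays the triple with probability at most $1/8$.

The second run also visits $s_0$ only once. Its laws under $\theta=1$ and $\theta=2$ are thus within total variation distance $1/2$, so its output satisfies $\mathbb E\pi^1(\theta\mid s_0)\le3/4$. In the true run, this expectation is at most $7/8$. By (16), the expected gap is at least $\gamma\Gamma/16>\epsilon$. The threshold $dnA_1A_2/8$ is at least a universal constant times $DSA_1A_2$.

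For small enough $c$, the budget in Theorem 3.4 is below at least one of the two thresholds. Some game in the corresponding family then has expected gap above $\epsilon$. ∎

**Remark E.1.** In Family 2, let player 2 use a stationary policy that never plays her part of the hidden triple. Then $s_0$ is visited only once, however long the run. For one value of $\theta$, player 1's expected best-response gap at $s_0$ is at least $\gamma\Gamma/8$. So weak reachability alone cannot give rationality at $s_0$ against every stationary opponent, and Corollary 3.3 needs a condition on the opponent.
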